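# CATALOGUES OF CUTTING PLANES FOR 0–1 PROGRAMS: $2^{n^{2-\varepsilon}}$ INEQUALITIES ARE NOT ENOUGH

Claude

*Autonomous unpublished manuscript*

Let a family of at most $2^{n^{2-\varepsilon}}$ linear forms in $n$ variables, with arbitrary real coefficients, be fixed in advance. For large $n$, a random choice of knapsack weights is shown to yield an infeasible system of polynomially many clauses with two properties. Polynomially many Chvátal–Gomory cuts refute it. But every branch-and-cut refutation that branches on variables, and takes the left-hand sides of its cuts from the family, has size exponential in a power of $n$. A cut may be any consequence, for 0–1 points, of two surrogate constraints; this includes knapsack facets and split cuts. For this notion of refutation the exponent 2 is best possible.

## 1. Introduction: Canonical equivalents of a cutting plane proof

Suppose that the system

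$$Az\le b,\qquad z\in\{0,1\}^n, \tag{1}$$

has no solution, and that this is to be proved by branching and cutting.

A *branching tree* is a binary tree in which each inner node fixes one variable, to 0 in one child and to 1 in the other. Each node thus determines a face of the unit cube. A *refutation* of (1) is a branching tree with a sequence of cuts at each node, subject to the following conventions.

(i) The *current system* consists of the rows of (1), the bounds $0\le z\le 1$, the fixings, and the cuts generated earlier at the node or its ancestors. A *surrogate* is a nonnegative combination of these rows.

(ii) A *cut* is an inequality that holds at every 0–1 point of the current face satisfying two chosen surrogates.

(iii) The last cut at each leaf is $0\le -1$.

The *size* of a refutation is the number of nodes plus the number of cuts.

Rule (ii) admits every valid inequality for the knapsack polytope of a surrogate. In particular it admits the *Chvátal–Gomory cuts*: the integer inequalities $\pi z\ge\pi_0$ such that the current system implies $\pi z>\pi_0-1$. It also admits every split cut, since Farkas' lemma supplies one surrogate for each side of the disjunction.

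By a *catalogue* we mean any set $\mathcal C$ of linear forms on $\mathbf R^n$. In a *$\mathcal C$-refutation*, every cut $\pi z\le\pi_0$ has $\pi\in\mathcal C\cup\{0\}$. Right-hand sides and surrogates remain unrestricted. Two forms have the same *type* if they induce the same weak order on $\{0,1\}^n$. Only the number of types in $\mathcal C$ will matter.

Balas and Jeroslow [3] proved that a linear inequality in 0–1 variables is equivalent to a set of canonical inequalities, whose coefficients are $0,\pm1$. *Clauses* suffice for this; they are the inequalities $\sum_{j\in S}z_j+\sum_{j\in S'}(1-z_j)\ge1$. Balas [2], Hammer, Johnson and Peled [16], and Wolsey [21] determined the canonical facets of the knapsack polytope. Balas also gave a larger family of inequalities, with integer coefficients at most $n$, and proposed its members as cutting planes.

Whatever the data, these inequalities come from a catalogue of $2^{O(n\log n)}$ forms. Drawing cuts from prescribed families of this kind proved very successful [10], and has been called the template paradigm [1]. One would like to know whether proofs, like constraints, have canonical equivalents. Can some limited catalogue do the work of all cuts, with polynomial loss?

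Exponential lower bounds are known for cuts with small coefficients [6], for all Chvátal–Gomory cuts [19], and for split cuts [11]. They do not separate a catalogue from the set of all cuts. Sparsity restrictions are studied in [4], and the memory needed with constant coefficients in [14]. For the catalogue of polynomially bounded integer forms, with (1) consisting of clauses, the question was posed by Buss and Clote [7]. The closest earlier result is that of de Rezende, Meir, Nordström, Pitassi, Robere and Vinyals [12]. They separate this catalogue from general cuts when the number of stored inequalities is also restricted, and leave the question of size alone open.

We answer the question for every catalogue with at most $2^{n^{2-\varepsilon}}$ types, where $0<\varepsilon<1$ is fixed and $n$ is large. Section 2 associates a system of clauses with a vector of knapsack weights, and Theorem 1 refutes it by polynomially many Chvátal–Gomory cuts. Section 3 isolates the property of random weights that is needed. Theorem 2 then shows that for almost all weights, a refutation from the catalogue has size greater than $2^{n^{\varepsilon/31}}$. Even $2^{n^2/(\log n)^{51}}$ types cannot avoid a superpolynomial loss, whereas $2^{n^2}$ forms can (Proposition 2).

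Nothing is assumed about the magnitude of the coefficients. The bound applies, for instance, to floating point cuts with unbounded exponents and $n^{1-\varepsilon}$ significant bits. The answer to the question of Buss and Clote is one special case.

Several ingredients are borrowed. The layered system of pointers resembles the one used by Thapen [20] for resolution. The idea of making one inequality with large coefficients stand for many equations is from [12]. The indexing of variables, and the removal of exceptional rows and columns, follow Garg, Göös, Kamath and Sokolov [15], and the use of spread families follows Lovett et al. [17]. That method treats all inequalities alike. The new part is the operation of *raising* in Section 3, which lets it distinguish a catalogue from the remaining inequalities.

## 2. A system of clauses with a short refutation

Logarithms are to base 2, and $[t]=\{1,\dots,t\}$. Our first lemma carries out a case distinction by cuts. It combines the face-by-face argument of [8] with the scaling of coefficients in [13].

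For a face $C$ of the cube, let $\delta_C(z)$ be the sum of $z_j$ over the variables fixed to 0 and of $1-z_j$ over those fixed to 1.

**Lemma 1.** *Let $K\subseteq[0,1]^n$ be a rational polytope, and let $\pi z\ge\pi_0$ be an integer inequality with all $|\pi_j|\le2^\ell$. Suppose that it is valid for $K\cap C$ for every leaf $C$ of a branching tree with $t$ leaves. Then it is implied by $K$ and a sequence of at most $2tn(\ell+2)$ Chvátal–Gomory cuts, with coefficients at most $2^\ell+1$ in absolute value.*

**Proof.** Let $U$ be the union of the sets $K\cap C$ over the leaves. Suppose that $\sigma$ is an integer form and $r$ an integer, with $\sigma z\ge r-1$ on the current polytope and $\sigma z>r-1$ on $U$.

For a leaf $C$ we then have $\sigma z+\delta_C(z)>r-1$ on the current polytope, so $\sigma z+\delta_C(z)\ge r$ is a Chvátal–Gomory cut. For an inner node $C$, the average of the cuts of its children is $\sigma z+\delta_C(z)\ge r-\frac12$, which can be rounded up. At the root we obtain $\sigma z\ge r$. We call this a *unit step*; it takes fewer than $2t$ cuts.

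If $U=\emptyset$, one unit step gives $0\ge1$. Otherwise put

$$\pi^i=\lfloor\pi/2^i\rfloor,\qquad r_i=\Bigl\lceil\min_{z\in U}\pi^iz\Bigr\rceil .$$

The entries of $\pi^\ell$ are $0,\pm1$, so at most $2n$ unit steps give $\pi^\ell z\ge r_\ell$. The vector $\pi^i-2\pi^{i+1}$ is a 0–1 vector. Hence $\pi^{i+1}z\ge r_{i+1}$ implies $\pi^iz\ge2r_{i+1}$, while $r_i\le2r_{i+1}+n$. So at most $n$ unit steps lead from $i+1$ to $i$. Finally, $r_0\ge\pi_0$. ∎

From now on $n$ exceeds an absolute constant, and $w$ is an integer with

$$(\log n)^2\le w\le n^{1/20}. \tag{2}$$

Put

$$k=2w^3,\qquad L=\lfloor n/w^{12}\rfloor,\qquad D=4w^2,\qquad W=8w,\qquad m=64Ww^4 .$$

Then $L\ge16k$ and $L^2\ge n^2/w^{25}$.

The data of our system are *weights* $a_{\tau r}\in\{0,\dots,2^L-1\}$, for $\tau\in[L]$ and $r\in[k]$. We write $a_{\tau r}=\sum_{i=0}^{L-1}2^ia_{\tau ri}$ in binary. A vector $g$ with the *main* coordinates $g_{\tau r}$ and $g_0,\dots,g_{L-1}$ has the *value*

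$$V(g)=\sum_{\tau,r}a_{\tau r}g_{\tau r}+\sum_{i=0}^{L-1}2^ig_i .$$

The coordinates $g_{\tau1},\dots,g_{\tau k}$ form *block* $\tau$. We call $g$ *positive* if its entries are $0,\pm1$, at most one of its blocks is nonzero, and $V(g)\ge1$.

To certify a positive value by short constraints, we add *auxiliary* coordinates $\theta$, $s_{ri}$ ($r\in[k]$, $0\le i<L$) and $h_1,\dots,h_L$. There are now $d=2kL+2L+1$ coordinates. With the conventions $s_{0i}=g_i$ and $h_0=-1$, consider for $\tau\in[L]$ the system

$$\begin{aligned}
&g_{\tau'r}=0 &&(\tau'\ne\tau,\ r\in[k]),\\
&s_{ri}=s_{r-1,i}+a_{\tau ri}\,g_{\tau r} &&(r\in[k],\ 0\le i<L),\\
&s_{ki}+h_i\ge2h_{i+1} &&(0\le i<L),\\
&h_L\ge0 .
\end{aligned}\tag{$3_\tau$}$$

**Lemma 2.** *Every real solution of $(3_\tau)$ has $V(g)\ge1$. Every positive $g$ extends to an integer vector $\hat g$, with entries at most $L$ in absolute value, that satisfies $\theta=\tau$ and $(3_\tau)$ for some $\tau\in[L]$.*

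**Proof.** The equations give $\sum_i2^is_{ki}=V(g)$. Adding the inequalities with multipliers $2^i$ gives $V(g)-1\ge2^Lh_L\ge0$.

Conversely, choose $\tau$ so that all other blocks of $g$ vanish. Define $s$ by the equations, and put $h_{i+1}=\lfloor(s_{ki}+h_i)/2\rfloor$. All $s_{ri}$ and $h_i$ are at most $k+1$ in absolute value, and $h_L=\lfloor(V(g)-1)/2^L\rfloor\ge0$. ∎

We fix one such $\hat g$ for each positive $g$.

Let $Q$ be the least power of 2 with $Q\ge4dL$, so that $Q\le n^2$. A *label* is an element of $\mathcal B=\{0,\dots,Q-1\}^d$, represented by $d\log Q$ binary variables.

The elements of $N=[D]\times[W]$ are called *sites*, and the first component of a site is its *layer*. The site $(1,1)$ is the *source*, and the sites of layer $D$ are the *terminals*. A *cell* is a pair $(v,c)\in N\times[m]$. The variables are:

- a label $\lambda_v$ for each site $v$;
- a variable $p_{vc}$, variables $q_{vcj}$ for $j\in[W]$, and a label $\mu_{vc}$, for each cell $(v,c)$.

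Their number is $O(w^{11}L\log n)$, which is at most $n$ by (2). We add unused variables to make it $n$. The list of variables does not depend on $a$. The vector $\mu_{vc}-\lambda_v$, a linear function of the variables, is the *gap* of the cell.

The system $\Gamma(a)$ contains the clauses

$$\sum_cp_{vc}\ge1\quad\text{for each site},\qquad \sum_jq_{vcj}\ge1\quad\text{for each cell}, \tag{4}$$

and clauses expressing the following rules.

(R1) If $v$ is the source and $p_{vc}=1$, each main coordinate of the gap of $(v,c)$ is zero.

(R2) If $v$ lies in layer $i<D$, $u=(i+1,j)$, and $p_{vc}=q_{vcj}=p_{uc'}=1$, then the gaps of $(v,c)$ and $(u,c')$ agree in each main coordinate.

(R3) If $v$ is a terminal, $p_{vc}=1$, and the $\theta$-coordinates of $\mu_{vc}$ and $\lambda_v$ have given values with difference $\tau$, then the gap satisfies each row of $(3_\tau)$. For $\tau\notin[L]$, this system is read as $0\ge1$.

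Taken one coordinate or row at a time, with equations split in two, each rule says that one inequality holds on one face of the cube. It involves at most $8\log Q+3$ variables. We express it by the clauses that exclude, one by one, the violating assignments of these variables. Thus $\Gamma(a)$ has $n^{O(1)}$ clauses and can be written down in polynomial time.

Informally, each site chooses a cell, and the cell points to a site of the next layer. The main part of the gap is constant along the resulting path, yet its value is zero at the source and positive at a terminal.

**Theorem 1.** *For large $n$, any $w$ satisfying (2), and any weights $a$, the system $\Gamma(a)$ is refuted without branching by $n^{O(1)}$ Chvátal–Gomory cuts whose coefficients have $O(n)$ bits.*

**Proof.** We apply Lemma 1 polynomially many times, each time with a tree of polynomial size.

Suppose that a rule demands $\ell(z)\ge0$ on the face $C$. Then $\ell(z)+8Q\,\delta_C(z)\ge0$ holds for every assignment satisfying the clauses of the rule. We derive this inequality from the complete tree on the variables of the rule, which has at most $8Q^8$ leaves. Once this is done for all rules, each rule holds also at the fractional points of its face.

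Let $M=2^LdQ$. For every cell we now derive

$$V(\mu_{vc}-\lambda_v)+M(1-p_{vc})\ge1, \tag{5}$$

taking the layers in decreasing order. First branch on $p_{vc}$. If $p_{vc}=0$, then (5) follows from the bounds.

If $p_{vc}=1$ and $v$ is a terminal, branch on the bits of the two $\theta$-coordinates. At each leaf, (5) follows from (R3) and Lemma 2.

If $p_{vc}=1$ and $v$ lies in layer $i<D$, branch on $q_{vc1},q_{vc2},\dots$ until some $q_{vcj}=1$. Put $u=(i+1,j)$, and branch on $p_{u1},p_{u2},\dots$ until some $p_{uc'}=1$. The leaves at which a search fails are empty by (4). At the other leaves, (5) follows from (R2) and the inequality (5) of $(u,c')$.

For the source $v$, (5) and (R1) leave no point with $p_{vc}=1$. Hence all leaves of the search through $p_{v1},p_{v2},\dots$ are empty, and Lemma 1 gives $0\ge1$. ∎

## 3. Linear forms that reverse a random knapsack

A zero gap violates (5) when $p_{vc}=1$, and every positive change of the gap removes the violation. We show that for most weights, no form in a small catalogue can imitate this behavior, except on a very small set of points. The *density* of a subset of a finite set is its relative size.

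Let $E=\{0,1\}^k\times\{0,1\}^L$. For $a\in\{0,\dots,2^L-1\}^k$, give $e=(e',e'')\in E$ the value

$$V(e)=ae'+\sum_{i=0}^{L-1}2^ie''_i .$$

A set $Z\subseteq E$ is *reversing* for a function $\psi:E\to\mathbf R$ if $V(e)<V(\bar e)$ implies $\psi(e)>\psi(\bar e)$ for all $e,\bar e\in Z$.

**Lemma 3.** *Let $\psi$ be fixed and $a$ uniformly distributed. With probability at least $1-2^{-kL/4}$, every reversing set has density at most $(k+2)2^{-k/2}$.*

**Proof.** List $E$ by increasing $\psi$, breaking ties independently of $a$. Divide a reversing set $Z$ into classes of equal value. There are at most $(k+1)2^L$ classes, and they occupy disjoint intervals of the list. The members of a class have distinct first parts $e'$, so a class has at most $2^k$ members.

The classes with at most $2^{k/2}$ members contain at most $(k+1)2^{L+k/2}$ points in all. At most $2^{L-k}$ classes span an interval longer than $2^{2k}$, and they contain at most $2^L$ points. So if $Z$ exceeds the stated density, some class has more than $2^{k/2}$ members and lies in an interval of length $2^{2k}$.

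Put $r=k/2$. An affine space of dimension $r$ contains at most $2^r$ vertices of the cube. The class therefore has $r+1$ members whose first parts are affinely independent.

The list contains at most $2^{k+L}2^{2k(r+1)}$ tuples of $r+1$ points lying in such an interval. If the first parts of a tuple are affinely independent, equality of its values imposes $r$ independent linear equations on $a$. This has probability at most $2^{-Lr}$. Finally,

$$k+L+2k(r+1)-Lr\le-kL/4,$$

since $k\ge16$ and $L\ge16k$. ∎

We now divide the variables of $\Gamma(a)$ into two groups. Let $\mathcal A=\{L,\dots,Q-1-L\}^d$. By the choice of $Q$, we have $|\mathcal B|\le2|\mathcal A|$.

A *row* $x$ assigns to each site $v$ a pair $x_v=(c_v,\lambda_v)\in[m]\times\mathcal A$. A *column* $y$ assigns to each cell a pair $(j,\mu)\in\Sigma=[W]\times\mathcal B$. Let $X$ and $Y$ be the sets of rows and columns.

A pair $(x,y)$ defines a 0–1 point as follows. It has the given labels, $p_{vc}=1$ exactly when $c=c_v$, and $q_{vcj}=1$ exactly for the $j$ assigned to $(v,c)$. The unused variables are 0. This point satisfies (4). For a form $\pi$, we write $\pi(y)$ for the contribution to $\pi z$ of the variables $q$ and $\mu$.

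A *frame* is a set of at most $w$ cells with distinct sites. The number $\nu$ of frames is $2^{O(w\log w)}$. A column $y'$ is a *raise* of $y$ on the frame $f$ if it arises from $y$ by adding one and the same positive vector to the main part of every label on $f$. Put

$$\eta=2^{-w^2}.$$

**Proposition 1.** *Let $\mathcal C$ have at most $2^{L^2}$ types. All but a fraction $2^{-L^2}$ of the weight vectors $a$ have the following property.*

(∗) *Let $\pi\in\mathcal C\cup\{0\}$, let $f$ be a nonempty frame, and let $Z\subseteq Y$ consist of columns whose labels on $f$ lie in $\mathcal A$. If $Z$ has density greater than $\eta$, it contains columns $y,y'$ such that $y'$ is a raise of $y$ on $f$ and $\pi(y')\ge\pi(y)$.*

**Proof.** Fix $\pi$, $f$ and a block $\tau$. Identify $E$ with the 0–1 vectors supported on block $\tau$ and the coordinates $g_0,\dots,g_{L-1}$. A *base* is a column $y^0$ whose labels on $f$ are at most $Q-2$ in these coordinates. For $e\in E$, let $y^0+e$ be the column obtained by adding $e$ to each label on $f$.

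Since $\pi$ is linear, the order that $e\mapsto\pi(y^0+e)$ induces on $E$ depends only on these $k+L$ coordinates of the labels on $f$. So at most $Q^{w(k+L)}\le2^{kL/8}$ orders occur. Call $\tau$ *good* if none of them has a reversing set of density greater than $\eta$. We have $(k+2)2^{-k/2}\le\eta$, so by Lemma 3 a block fails to be good with probability at most $2^{-kL/8}$.

These events are independent for the $L$ blocks. Hence there is no good block with probability at most $2^{-kL^2/8}$. Only the type of $\pi$ matters, and

$$(2^{L^2}+1)\,\nu\,2^{-kL^2/8}\le2^{-L^2}.$$

We may therefore assume that every pair $\pi,f$ has a good block.

Use this block, and suppose that $Z$ contains no pair as in (∗). If $V(e)<V(\bar e)$, then $\bar e-e$ is positive, so $y^0+\bar e$ is a raise of $y^0+e$. Thus for each base, the set $\{e:y^0+e\in Z\}$ is reversing. Moreover, $y-e$ is a base for every $y\in Z$ and $e\in E$. Counting the pairs $(y^0,e)$ with $y^0+e\in Z$ gives $|Z|\,|E|\le|Y|\,\eta|E|$. ∎

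## 4. Refutations from a catalogue

We need one more lemma, a version of the spread family arguments in [17]. A partial map is regarded as a set of (argument, value) pairs.

**Lemma 4.** *Let $\omega$ be a random partial map from a finite set $\Omega$ to $\Sigma$, with $|\omega|\le h$. Suppose that $\Pr[\omega\supseteq\sigma]\le(\kappa/|\Sigma|)^{|\sigma|}$ for every partial map $\sigma$. If $r$ is a positive integer with $2rh\kappa\le1$, then the maps $y:\Omega\to\Sigma$ that extend no possible value of $\omega$ have density at most $e^{-r/2}$.*

**Proof.** Choose $y$ uniformly, and color the elements of $\Omega$ independently and uniformly with $r$ colors. Say that $\omega$ is *matched in color $i$* if $y$ extends it and its whole domain has color $i$. Let

$$\xi=\mathbf E_\omega\Bigl[(r|\Sigma|)^{|\omega|}\,\mathbf 1\{\omega\text{ is matched in color }i\}\Bigr].$$

Then $\mathbf E\xi=1$. With $\omega'$ an independent copy of $\omega$,

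$$\mathbf E\xi^2\le\mathbf E\,(r|\Sigma|)^{|\omega\cap\omega'|}\le\mathbf E_\omega\sum_{\sigma\subseteq\omega}(r|\Sigma|)^{|\sigma|}\Pr[\omega'\supseteq\sigma]\le(1+r\kappa)^h<2 .$$

By the Cauchy–Schwarz inequality, some value of $\omega$ is matched in color $i$ with probability at least $\frac12$.

Hence there is a coloring for which the probabilities of these $r$ events, taken over $y$, sum to at least $r/2$. For a fixed coloring the events are independent. So none of them occurs with probability at most $e^{-r/2}$. ∎

**Theorem 2.** *Let $n$ be large, let $w$ satisfy (2), and let $\mathcal C$ be a catalogue with at most $2^{n^2/w^{25}}$ types. For all but a fraction $2^{-n^2/w^{25}}$ of the weight vectors $a$, every $\mathcal C$-refutation of $\Gamma(a)$ has size greater than $2^{w/3}$.*

**Proof.** By Proposition 1 we may assume (∗). Suppose that a $\mathcal C$-refutation has size at most $2^{w/3}$.

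We shall walk from its conclusion back to a clause. Along the way we keep a large set of points that violate the inequality at hand but obey the rules on a few sites. The danger is that a zero gap is passed on to a terminal, and raising will prevent this.

($\alpha$) *The refutation as a sequence of sets.* We identify a pair $(x,y)$ with its 0–1 point. For each node of the tree, take the set of pairs in its face. For each cut, take the set of pairs in the face of its node that violate it. Sets of these two kinds are called *listed*.

Now consider a surrogate used at a face $C$. Discard the bounds and fixings from it; this can only enlarge the set of points of $C$ that violate it. Divide the remaining weighted inequalities into two nearly equal groups, and continue down to single inequalities. For each partial sum so obtained, take the set of pairs in $C$ that violate it.

Call a set *initial* if all its pairs violate one clause of $\Gamma(a)$. Every other set is contained in the union of two *predecessors*, possibly equal:

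- an inner node is covered by its children, and a leaf by its last cut;
- a cut is covered by its two surrogates;
- a partial sum is covered by its two halves;
- a single inequality that is an earlier cut is covered by the set of that cut.

There are at most $2^{w/3+1}$ clauses and cuts. Hence the number $T$ of sets is at most $2^{w-1}$, and a chain of predecessors contains at most $w$ consecutive unlisted sets. Number the sets $R_1,\dots,R_T$ so that predecessors come first and $R_T=X\times Y$. Each has the form

$$R_t=\{(x,y):\varphi_t(x)+\psi_t(y)>0\},$$

where $\varphi_t$ and $\psi_t$ take the value $-\infty$ on rows and columns that violate the fixings. If $R_t$ is listed, there is a $\pi\in\mathcal C\cup\{0\}$ such that $\psi_t(y)=\pi(y)$ whenever $\psi_t(y)$ is finite.

($\beta$) *Removal of rows.* Put $\rho=2/(m|\mathcal A|)$. A nonempty set $P$ of rows is *spread outside* $I\subseteq N$ if its rows agree on $I$ and, for every $S\subseteq N-I$, each value of $x_S$ is taken by at most a fraction $\rho^{|S|}$ of $P$.

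We construct sets $X=X_0\supseteq X_1\supseteq\dots\supseteq X_T$. To each $x\in X_t$ we attach a set $I_t(x)$ of at most $w$ sites and a set $P_t(x)\subseteq X_{t-1}$ containing $x$, such that

$$P_t(x)\text{ is spread outside }I_t(x),\qquad\varphi_t\ge\varphi_t(x)\text{ on }P_t(x). \tag{6}$$

Start with $H=X_{t-1}$, and repeat the following while $H$ has density at least $2^{-w}$ in $X$. Choose a maximal set $I$ such that some value of $x_I$ is taken by at least a fraction $\rho^{|I|}$ of $H$; the empty set qualifies. Let $P$ consist of the rows of $H$ with that value. By maximality, $P$ is spread outside $I$. The density of $P$ in $X$ is at least $2^{-w}\rho^{|I|}$ and at most $(\rho/2)^{|I|}$, so $|I|\le w$. Choose $x\in P$ minimizing $\varphi_t$, attach $I$ and $P$ to it, and delete this one row from $H$.

Let $X_t$ be the set of rows deleted from $H$. Each stage loses a density of less than $2^{-w}$. So $X_T$ has density at least $\frac12$, and is therefore spread outside $\emptyset$.

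($\gamma$) *Removal of columns.* We construct sets $Y=Y_0\supseteq Y_1'\supseteq Y_1\supseteq\dots\supseteq Y_T'\supseteq Y_T$. A *fiber* of a frame $f$ is the set of all columns with given entries on $f$. For $y\in Y_{t-1}$ let

$$B_t(y,f)=\{\bar y\in Y_{t-1}:\ \bar y=y\text{ on }f,\ \ \psi_t(\bar y)\ge\psi_t(y)\}.$$

Let $Y'_t$ consist of those $y\in Y_{t-1}$ for which, for every frame $f$, the set $B_t(y,f)$ has density at least $\eta$ in its fiber.

Within one fiber of $f$, all columns that fail for $f$ lie in $B_t(y,f)$, where $y$ is a failing column with least $\psi_t$. So each frame costs a density of at most $\eta$.

If $R_t$ is unlisted, put $Y_t=Y_t'$. Otherwise call $y\in Y'_t$ *blocked* on a nonempty frame $f$ if

- $\psi_t(y)$ is finite,
- the labels of $y$ on $f$ lie in $\mathcal A$, and
- no raise $y'\in Y'_t$ of $y$ on $f$ has $\psi_t(y')\ge\psi_t(y)$.

By (∗), the columns blocked on $f$ have density at most $\eta$. Let $Y_t$ consist of the columns of $Y_t'$ that are blocked on no frame. The total loss is at most $2T\nu\eta\le\frac12$, so $Y_T$ has density at least $\frac12$.

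($\delta$) *Positions.* Given a pair $(x,y)$, the *active cell* of a site $v$ is $(v,c_v)$, and the gap of $v$ is the gap of this cell. If $v$ lies in layer $i<D$ and $y$ assigns $(j,\mu)$ to its active cell, the *successor* of $v$ is $(i+1,j)$. The pair is *admissible on* $I\subseteq N$ if the following hold.

(A1) The gap of a terminal in $I$ is $\hat g$ for some positive $g$. The gap of any other site in $I$ has zero auxiliary part, and its main part is zero or positive. If the source is in $I$, its gap is zero.

(A2) Distinct nonterminal sites of $I$ have distinct successors. If a site and its successor both lie in $I$, their gaps have the same main part.

Admissibility passes to subsets of $I$. Each rule involves at most two sites, and a pair that is admissible on them satisfies the clauses of the rule. The *reach* of the pair on $I$ is the last layer containing a site of $I$ with zero gap, or 0 if there is none.

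A *position at $t$* is a triple $(I,P,B)$ such that:

- $|I|\le w$, and $P\subseteq X_{t-1}$ is spread outside $I$;
- $B\subseteq Y_{t-1}$ lies in one fiber of the frame formed by the active cells of $I$, and has density at least $\eta$ in it;
- $P\times B\subseteq R_t$, and these pairs are admissible on $I$.

All pairs in $P\times B$ have the same reach on $I$, which we call the reach of the position.

*Claim. Let a position have reach less than $D-2w$, and let a set $U(x)$ of at most $2w$ sites be given for each $x\in P$. Then some $(x,y)\in P\times B$ is admissible on $I\cup U(x)$, with reach exceeding that of the position by at most $2w$.*

To prove this, fix $x\in P$. Add the sites $u\in U(x)-I$ to $I$ one at a time, and prescribe the entry of the active cell of each as follows.

The main part of the gap of $u$ is zero if $u$ is the source. If $u$ is the successor of a site already present, it is copied from that site, which is unique by (A2). In all other cases it is the unit vector of the coordinate $g_0$, which is positive. Each addition increases the reach by at most 1, so no terminal receives a zero gap.

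The auxiliary part of the gap is dictated by (A1). The label of the cell is $\lambda_u$ plus the gap, and it lies in $\mathcal B$ because $\lambda_u\in\mathcal A$. If $u$ is a terminal, take $j=1$. Otherwise choose a successor that is neither present nor the successor of a site present; this is possible since $W>6w$. Conditions (A1) and (A2) are preserved.

These prescriptions form a partial map $\omega(x)$, with at most $2w$ elements, on the cells outside the frame. The main part of each prescribed gap is zero, the above unit vector, or one of those occurring on $I$. So the gap of each site ranges over at most $w+2\le2w$ vectors that do not depend on $x$. Consequently, one element of $\omega(x)$ at the site $u$ leaves at most $2w$ possibilities for $x_u$.

For $x$ uniform in $P$, it follows that

$$\Pr[\omega(x)\supseteq\sigma]\le(2w\rho)^{|\sigma|}\le(\kappa/|\Sigma|)^{|\sigma|},\qquad\kappa=8wW/m .$$

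Lemma 4 applies with $h=2w$ and $r=2w^2$. Since $e^{-w^2}<\eta$, some $y\in B$ extends some $\omega(x)$. This proves the claim.

($\varepsilon$) *The walk.* The triple $(\emptyset,X_T,Y_T)$ is a position at $T$ with reach 0. We pass from a position at a noninitial set to a position at one of its predecessors. The reach will increase by at most $2w$, and it will be at most $w$ whenever the predecessor is listed. By ($\alpha$), the reach then never exceeds $w+2w^2<D-2w$, so the claim is always available.

Let $(I,P,B)$ be a position at $t$, with predecessors $t'$ and $t''$. Since $P\subseteq X_{t'}\cap X_{t''}$, we can apply the claim with $U(x)=I_{t'}(x)\cup I_{t''}(x)$. The resulting pair $(x,y)$ lies in $R_t$, and hence, say, in $R_{t'}$. It is admissible on $I'=I_{t'}(x)$, and $y\in Y_{t'}$.

If $R_{t'}$ is unlisted, put $y'=y$. If it is listed, consider the first layer containing no site of $I'$. This is one of the first $w+1$ layers. Let $J$ be the set of sites of $I'$ that lie in later layers and have zero gap. If $J=\emptyset$, again put $y'=y$.

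Otherwise, the labels of $y$ on the active cells of $J$ equal those of $x$, and so lie in $\mathcal A$. Also $\psi_{t'}(y)$ is finite. Since $y$ is not blocked, it has a raise $y'\in Y'_{t'}$ on these cells with $\psi_{t'}(y')\ge\psi_{t'}(y)$.

The pair $(x,y')$ is admissible on $I'$. Indeed, $J$ contains neither the source nor a terminal, and all its sites receive the same positive gap. If a site and its successor both lie in $I'$, they are on the same side of the empty layer and their gaps had the same main part. So both or neither belong to $J$. The reach of $(x,y')$ on $I'$ is at most $w$.

In every case $y'\in Y'_{t'}$ and $(x,y')\in R_{t'}$. Let $f'$ be the frame of active cells of $I'$. By (6) and the definition of $Y'_{t'}$, the triple

$$\bigl(I',\ P_{t'}(x),\ B_{t'}(y',f')\bigr)$$

is a position at $t'$, with the required reach.

The index decreases at each step, so we arrive at a position at an initial set. Its clause is not one of (4), since all pairs satisfy those. Apply the claim once more, with $U(x)$ the sites of the rule to which the clause belongs. This gives a pair in the initial set that satisfies its clause, a contradiction. ∎

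For fixed $0<\varepsilon<1$, the choice $w=\lfloor n^{\varepsilon/30}\rfloor$ allows $2^{O(n^{2-\varepsilon})}$ types and gives size greater than $2^{n^{\varepsilon/31}}$. The choice $w=\lceil(\log n)^2\rceil$ allows $2^{n^2/(\log n)^{51}}$ types and gives size greater than $n^{(\log n)/3}$.

The next proposition shows that, up to the power of $\log n$, no larger number of types can be allowed.

**Proposition 2.** *For $n\ge2$ there is a catalogue $\mathcal C$ of at most $2^{n^2}$ forms with the following property. If a system (1) with $R$ inequalities has a refutation of size $S$, it has a $\mathcal C$-refutation of size $O(S(R+S+n))$.*

**Proof.** At most $2^{n^2}$ subsets of $\{0,1\}^n$ are solution sets of a single inequality [18]. Choose one inequality for each, with $0\le-1$ for the empty set, and let $\mathcal C$ consist of their left-hand sides.

Insert into the refutation, as cuts, the successive partial sums of each surrogate used. Every cut is now implied, on the 0–1 points of its face, by two inequalities of the current system. This remains true when each cut is replaced by the chosen inequality with the same 0–1 solutions. ∎

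**Example.** Let $\mathcal C$ contain all integer forms with coefficients at most $n$ in absolute value. It includes the canonical inequalities and the entire family of [2, Theorem 2], for every knapsack constraint and every complementation of variables. It has $2^{O(n\log n)}$ members. So these cuts need exponential size on almost all systems $\Gamma(a)$, even when they are generated recursively from arbitrary surrogates at every node.

On the other hand, the knapsack polytope has facets that do the job. Each cut of Theorem 1 is valid for the knapsack polytope of one surrogate. If that polytope is empty, the refutation can stop. Otherwise the cut is implied by at most $n+1$ of its facets and forced variable values, and can be replaced by these. Thus the facets of knapsack polytopes give short refutations, but no subfamily with at most $2^{n^{2-\varepsilon}}$ types does so for all $a$.

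Because only types are counted, Theorem 2 also covers infinite families with arbitrarily large coefficients.

**Corollary 1.** *Fix $0<\varepsilon<1$, let $n$ be large, and put $b=\lfloor n^{1-\varepsilon}\rfloor$. Let $\Lambda$ be any set of at most $2^b$ real numbers. There is a system of $n^{O(1)}$ clauses in $n$ variables, refutable by $n^{O(1)}$ Chvátal–Gomory cuts, such that every refutation of size at most $2^{n^{\varepsilon/31}}$ contains a cut of which no positive multiple has any of the following properties:*

(i) *all its coefficients have the form $s2^e$, with $s,e$ integers and $|s|\le2^b$;*

(ii) *its coefficients take at most $b$ distinct values;*

(iii) *all its coefficients belong to $\Lambda$.*

**Proof.** It suffices to show that these forms have $2^{O(n^{2-\varepsilon})}$ types. The type of $\pi$ is determined by the signs of $\pi u$ for $u\in\{0,\pm1\}^n$.

For (i), let $G=b+\lceil\log n\rceil+1$. Suppose that two consecutive exponents occurring in $\pi$ differ by at least $G$. Then the sign of $\pi u$ is that of the part with the larger exponents, unless this part vanishes. So the difference can be reduced to $G$ without changing the type. After scaling, all exponents lie in $\{0,\dots,nG\}$, which leaves $2^{O(nb+n\log n)}$ forms.

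For (ii), there are at most $b^n$ ways to assign the variables to $b$ values. The type is then determined by the signs of at most $(2n+1)^b$ linear functions of these values. Since $h$ linear functions on $\mathbf R^b$ have at most $(2h+1)^b$ sign patterns, there are $2^{O(n\log n+b^2\log n)}$ types.

For (iii), there are at most $2^{nb}$ forms. ∎

In the cutting plane calculus of [9], each line is a nonnegative combination of two earlier lines, or arises from one by division and rounding. Each line is therefore a cut in our sense.

**Corollary 2.** *There are systems of $n^{O(1)}$ clauses in $n$ variables that have refutations of polynomial length in this calculus when coefficients are written in binary, but need length $2^{n^{\Omega(1)}}$ when they are written in unary.*

**Proof.** By Farkas' lemma, each cut of Theorem 1 is obtained by rounding a combination of earlier inequalities whose multipliers have polynomially many bits. This gives the upper bound. The lower bound is Corollary 1(i) with $\varepsilon=\frac12$. ∎

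**Remark.** The systems are obtained by sampling $a$, from a distribution that does not depend on the catalogue; no explicit weights are given. The restriction on branching cannot simply be dropped, since branching on arbitrary integer disjunctions simulates Chvátal–Gomory cuts [5]. The results are asymptotic, and the exponents 25, 31 and 51 have not been optimized.
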